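\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\begin{document}
\title{Near-Optimal Nearest Neighbor Search through Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact nearest neighbor search among $n$ objects when the only source of information is an oracle that says which of two objects is closer to a third. The difficulty of an instance is measured by its disorder constant $D$. Tschopp and Diggavi gave a scheme that asks $\tilde O(D^3)$ questions per search after $\tilde O(nD^3)$ learning questions. We give a scheme that succeeds with high probability using $Q^*=O(D\log n\cdot\min\{\log n,D\log 2D\})$ questions per search, $O(n(Q^*+D^2\log n))$ learning questions and $O(nD\log^2n)$ bits. We then show that none of the three exponents of $D$ can be lowered. Even with unlimited learning, a search with error probability $\delta$ needs $\Omega(D\min\{D,\log(1/\delta)\}\log(2n/D^2))$ questions. High-probability search therefore costs $\Theta(D\log^2n)$ questions for $\log n\le D\le n^{1/2-\epsilon}$. Further, a scheme that searches in $Q\le cD^2$ questions needs $\Omega(nD^3/(Q+D))$ learning questions and $\Omega(nD^2/(Q+D))$ bits. Finally, a compact variant of our scheme searches in $\tilde O(D^2)$ questions with $\tilde O(n)$ bits, which is optimal for that much memory up to logarithmic factors.
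\end{abstract}

\section{Introduction}
Suppose that a person is looking for the picture in a large collection that best resembles one they have in mind. They can say which of two pictures is the better match, but cannot put a number on either. A search system must then work from comparisons alone, and its cost is the number of questions it asks. It may prepare by asking questions about the collection in a learning phase, and by storing some of what it learns.

Without any assumption, every object has to be examined. The combinatorial framework of \cite{GLS,LZ} assumes that \emph{ranks} obey the triangle inequality up to a factor $D$, the disorder constant. A scheme in this framework has three costs: search questions, learning questions and memory. For constant $D$, all three are known up to logarithmic factors. The known schemes with near-linear learning, however, ask at least $D^3$ questions per search, so they lose to a linear scan once $D\ge n^{1/3}$.

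In this paper we determine the dependence on $D$. Up to logarithmic factors, the best possible search cost is $D$, and attaining it takes $nD^2$ learning questions and $nD$ bits. With near-linear memory, the best search cost is $D^2$. Section~\ref{sec:ctb} states the results. Section~\ref{sec:fast} treats the fastest possible search, and Section~\ref{sec:lim} treats limited memory and learning. The proofs are in the Appendix.

\subsection{Relationship to published works}
Goyal, Lifshits and Sch\"utze \cite{GLS} introduced the disorder constant, together with a walk that halves its rank with respect to the query at every step. Their Arwalk algorithm asks $O(D\log n(\log\log n+\log(1/\delta)))$ questions for error probability $\delta$, but its learning phase sorts the database around every object. Lifshits and Zhang \cite{LZ} obtained near-linear learning with a deterministic scheme. Tschopp and Diggavi \cite[Theorem~1]{TD} lowered the exponents of $D$ by random sampling, and Tschopp, Diggavi, Delgosha and Mohajer \cite{TDDM} refined the logarithmic factors. Table~\ref{tab} lists these bounds, which are the best we know of in this framework. Other rank-based structures, such as \cite{HN,HGL}, are analyzed under growth conditions on a metric.

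\begin{table}[ht]
\centering
\caption{Costs up to constant factors, for error probability $1/n$}
\label{tab}
\begin{tabular}{llll}
\hline
 & Search & Learning & Memory (bits)\\
\hline
\cite{GLS} & $D\log^2n$ & $n^2\log n$ & $nD\log^3n$\\
\cite{LZ} (deterministic) & $D^4\log n$ & $nD^7\log^2n$ & $n(D^5+D\log n)\log n$\\
\cite{TD} & $D^3\log^2n\log(D\log n)$ & $nD^3\log^2n\log(D\log n)$ & $n\log^2n/\log 2D$\\
\cite{TDDM} (leading terms in $D$) & $D^3\log^2n$ & $nD^3\log^2n$ & $n\log^2n/\log 2D$\\
\hline
Theorem~\ref{thm:main} & $Q^*\le D\log^2n$ & $n(Q^*+D^2\log n)$ & $nD\log^2n$\\
Theorem~\ref{thm:compact}, $t=3$ & $Q^*+(D^2\log n)^{4/3}$ & $nD(D+\log n)\log n$ & $n\log n$\\
\hline
\end{tabular}
\end{table}

The lower bounds of \cite{TD} and \cite{TDDM} are $\Omega(D\log(n/D^2)+D^2)$ and $\Omega(D\log(n/D)+D^2)$ expected questions for search without error. For that case we obtain $\Omega(D^2\log(2n/D^2))$. We use the oracle of \cite{TD}, in which the two objects being compared belong to the database. The error-free Ranwalk algorithm of \cite{GLS} also reads the rank of the query with respect to a database object, so this bound does not apply to it. We know of no earlier trade-off in this framework between the cost of search and the cost of learning or memory.

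We reuse several ideas. Hierarchies of random samples appear in \cite{KR,TD,HN}. Our walk along short lists is the halving walk of \cite{GLS}, run on such a hierarchy. Storing the closest sample of each object at several levels comes from \cite{TD}. Our memory bound adapts the method of guessing the stored bits and solving many instances at once, which is used for function inversion (see, e.g., \cite{CGLQ}). The new ingredients are the procedure that learns the lists, the hitting sets used for small $D$, the search of the compact structure, and the hard instances.

\section{Definitions and Problem Statement}
Let $\T$ be a database of $n$ objects and let $q$ be a query. A hidden function $d$, which need not be symmetric or a metric, gives each $x\in\T\cup\{q\}$ a strict order on $\T\cup\{q\}$ in which $x$ comes first. A \emph{question} names $o\in\T\cup\{q\}$ and $u,v\in\T$, and the oracle says which of $u,v$ comes first in the order of $o$. The learning phase does not see $q$. The search phase sees the stored bits and may ask further questions. As in \cite{TD}, we count only questions and stored bits.

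\begin{definition}
The rank $r_x(y)$ is the number of elements of $\T\cup\{q\}$ that precede $y$ in the order of $x$. Let $\rho(x,y)=\min\{r_x(y),r_y(x)\}$. The pair $(\T,q)$ has disorder at most $D$ if
\begin{equation}\label{eq:dis}
r_x(y)\le D\bigl(\rho(x,z)+\rho(z,y)\bigr)\qquad\text{for all }x,y,z\in\T\cup\{q\}.
\end{equation}
\end{definition}

Condition \eqref{eq:dis} is the conjunction of the four approximate triangle inequalities of \cite{TD}. As there, the algorithms know a valid $D$, with $1\le D\le n$. \emph{With high probability} (w.h.p.) means with probability greater than $1-1/n$ for each fixed pair $(\T,q)$. Logarithms are binary, and $\tilde O$ hides powers of $\log n$.

Let $\B_o(k)$ be the set of the first $\min\{k,n\}$ objects of $\T$ in the order of $o$. Write $u\sim_k v$ if $v\in\B_u(k)$ or $u\in\B_v(k)$. Let $\Delta=2^h$ be the least power of two that is at least $3D$. Our algorithms use \eqref{eq:dis} only through the following fact.

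\begin{lemma}\label{lem:two}
If $u\sim_k w$, $w\sim_k v$ and $v\in\T$, then $v\in\B_u(\Delta k)$.
\end{lemma}
Indeed, $\rho(u,w)\le k$ and $\rho(w,v)\le k$, so at most $2Dk\le\Delta k-1$ objects precede $v$ in the order of $u$.

We also use linear-time selection \cite{BFPRT}: for any $m$, the $m$ objects of a set $Y$ closest to $o$ can be found with $O(|Y|)$ questions. Finally, we use the Chernoff bounds for a binomial variable $X$ with mean $\mu$, namely $\Pr[X\ge2\mu]\le e^{-\mu/3}$ and $\Pr[X\le\mu/2]\le e^{-\mu/8}$.

\section{Contributions}\label{sec:ctb}
Our main result saves a factor of more than $D^2$ in search over \cite[Theorem~1]{TD}, and a factor of more than $D$ in learning. Throughout, let
\[
Q^*=D\log n\cdot\min\{\log n,\;D\log 2D\}.
\]

\begin{theorem}\label{thm:main}
There is a scheme that finds the nearest neighbor of $q$ w.h.p. with $O(Q^*)$ questions. Its learning phase asks $O(n(Q^*+D^2\log n))$ questions, and it stores $O(nD\log^2n)$ bits.
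\end{theorem}

This scheme uses more memory than that of \cite{TD}. Theorem~\ref{thm:trade} shows that such a fast search forces this. If memory is the priority, a second scheme applies.

\begin{theorem}\label{thm:compact}
For every integer $t\ge1$, there is a scheme that stores $O(tn\log n)$ bits and finds the nearest neighbor of $q$ w.h.p. with $O(Q^*+t(D^2\log n)^{1+1/t})$ questions. Its learning phase asks $O(n(Q^*+D^2\log n+D\log n\log\log n))$ questions.
\end{theorem}

With $t=3$, this improves on \cite{TD,TDDM} in all three costs at once. With $t=\lceil\log(2D^2\log n)\rceil$, it gives $\tilde O(D^2)$ questions and $\tilde O(n)$ bits.

We next ask whether the search can be made faster. In the next two theorems, $D_0$ and $c>0$ are absolute constants. Both theorems hold even when $d$ is a metric.

\begin{theorem}\label{thm:lower}
Let $D\ge D_0$, $n\ge D^2$ and $0\le\delta\le1/2$. There are a database of between $n/3$ and $n$ objects and a family of queries, each with disorder at most $D$, with the following property. Any randomized algorithm that errs with probability at most $\delta$ on each of these queries asks, on one of them, an expected
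\[
\Omega\Bigl(D\cdot\min\{D,\log(1/\delta)\}\cdot\log\frac{2n}{D^2}\Bigr)
\]
questions. This holds even if it knows all distances within the database.
\end{theorem}

Take $\delta=\Theta(1/n)$ and $D_0\le D\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$. The search cost of Theorem~\ref{thm:main} is then optimal up to a constant factor if $D\ge\log n$. Otherwise it is optimal up to a factor $O(\log 2D)=O(\log\log n)$.

\begin{theorem}\label{thm:trade}
Let $D\ge D_0$ and $n\ge D^2$. Consider a scheme that succeeds with probability at least $2/3$ on every pair $(\T,q)$ with $|\T|\le n$ and disorder at most $D$. Suppose it asks at most $\Lambda$ learning questions, stores at most $\Gamma$ bits, and asks at most $Q\le cD^2$ questions per search. Then
\[
\Lambda=\Omega\Bigl(\frac{nD^3}{Q+D}\Bigr)\qquad\text{and}\qquad\Gamma=\Omega\Bigl(\frac{nD^2}{Q+D}\Bigr).
\]
\end{theorem}

Hence, up to powers of $\log n$, the learning cost and the memory in Theorem~\ref{thm:main} are both optimal for its search cost. Likewise, $\tilde O(D^2)$ questions is optimal for $\tilde O(n)$ bits.

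\section{Searching with Few Questions}\label{sec:fast}

\subsection{Hierarchical Data Structure}
Let $a=2\lceil24\ln n\rceil$ and $k_i=a2^i$, and let $L$ be the largest integer with $k_L\le n$. We assume $a\le n$, since otherwise $n$ is bounded and a scan suffices. Let $S_0=\T$. For $1\le i\le L$, form $S_i$ by keeping each object of $S_{i-1}$ independently with probability $1/2$. Let $\phi_i(o)$ be the object of $S_i$ closest to $o$. Our goal is to find $\phi_0(q)$.

\begin{lemma}\label{lem:sample}
W.h.p., the following hold for all $o\in\T\cup\{q\}$ and $0\le i\le L$:
\begin{enumerate}
\item[(a)] $|S_i\cap\B_o(k_i)|\ge a/2$;
\item[(b)] $|S_i\cap\B_o(k)|\le2k/2^i$ for every integer $k\ge k_i$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{apx:sample}. We analyze both schemes on this event, and abort any run that exceeds the resulting bounds. On this event, $\phi_i(o)\in\B_o(k_i)$, $|S_i|\le2n/2^i$ and $|S_L|\le4a$.

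For a multiple $k$ of $k_i$, a \emph{$k$-cover of $x$ at level $i$} is a set $X$ with
\[
S_i\cap\B_x(k)\subseteq X\subseteq S_i,\qquad|X|\le2k/2^i .
\]
Any $Y$ with $S_i\cap\B_x(k)\subseteq Y\subseteq S_i$ can be \emph{trimmed} to such a cover with $O(|Y|)$ questions. By (b), it suffices to keep the $2k/2^i$ objects of $Y$ closest to $x$, or all of $Y$ if it is smaller. For each $x\in S_i$ we store:
\begin{itemize}
\item a \emph{short list} $A_i(x)$, which is a $\Delta k_{i+1}$-cover and has at most $4\Delta a$ objects;
\item if $i\ge h$, a \emph{long list} $A_i^+(x)$, which is a $\Delta^2k_{i+1}$-cover and has at most $4\Delta^2a$ objects;
\item if $i\ge h$, a \emph{hitting set} $H_i(x)\subseteq A_i^+(x)$, defined in Algorithm~\ref{alg:learn}.
\end{itemize}

Short lists suffice for searching, and long lists are what make learning cheap. Both kinds can be built from the long lists of a much sparser level, so no longer lists are ever needed. A long list costs $\Delta$ times as much as a short one, but only a $1/\Delta$ fraction of the objects have one.

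\begin{algo}[Learning]\label{alg:learn}
For $i=L,L-1,\dots,0$:
\begin{enumerate}
\item Obtain the short lists from $\textsc{Covers}(i,i+h+1)$.
\item If $i\ge h$, obtain the long lists from $\textsc{Covers}(i,i+2h+1)$. For each $y\in S_i$, let $N_i(y)$ be the $a/2$ objects of $A_i(y)$ closest to $y$.
\item If $i\ge h$, build $H_i(x)$ for each $x\in S_i$, starting from the empty set. Call $y\in A_i^+(x)$ \emph{open} if $N_i(y)\subseteq A_i^+(x)$ and $N_i(y)\cap H_i(x)=\emptyset$. While at least $a/2$ objects are open, add to $H_i(x)$ an object that lies in $N_i(y)$ for the largest number of open $y$.
\end{enumerate}
The procedure $\textsc{Covers}(i,j)$ returns a $k_j$-cover at level $i$ of every $x\in S_i$. If $j>L$, it returns $S_i$ for every $x$. Otherwise:
\begin{enumerate}
\item[(i)] For each $y\in S_i$, find $\phi_j(y)$ by calling $\textsc{Locate}(y,j)$.
\item[(ii)] For each $z\in S_j$, trim $Y(z)=\{y\in S_i:z\in A_j^+(\phi_j(y))\}$ to a $\Delta k_j$-cover $X(z)$ of $z$ at level $i$.
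\item[(iii)] For each $x\in S_i$, trim a copy of $X(\phi_j(x))$ to a $k_j$-cover of $x$.
\end{enumerate}
\end{algo}

\begin{algo}[Search]\label{alg:search}
A query is answered by $\textsc{Locate}(q,0)$. In $\textsc{Locate}(o,j)$, to \emph{scan} a set means to replace $x$ by the object of that set closest to $o$.
\begin{enumerate}
\item Scan $S_L$, and set $m=\max\{j,h\}$.
\item If $D\log2D<\log n$ and $m<L$, scan $H_i(x)$ for $i=L-1,\dots,m+1$, and then scan $A_m^+(x)$. Otherwise, set $m=L$.
\item Scan $A_i(x)$ for $i=m-1,\dots,j$. Return $x$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:locate}
Suppose that levels $j,\dots,L$ have been built correctly. Then for every $o\in\T\cup\{q\}$, $\textsc{Locate}(o,j)$ uses only these levels and returns $\phi_j(o)$ after $O(Q^*)$ questions.
\end{lemma}

We prove this in Appendix~\ref{apx:locate}, and Theorem~\ref{thm:main} in Appendix~\ref{apx:main}.

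\subsection{Lower Bound}\label{sec:lb}
In all our hard instances, $\alpha\ge8$ is a power of two and $d$ is symmetric. Ties are broken by a fixed order on unordered pairs of names, with $q$ treated as one name. Adding a large constant to all nonzero distances makes $d$ a metric and changes no rank. For $x\ne y$, we bound ranks through
\[
|\{w:d(x,w)<d(x,y)\}|\;\le\;r_x(y)\;\le\;|\{w:d(x,w)\le d(x,y)\}| .
\]

The database consists of disjoint \emph{blocks} $G_0,\dots,G_J$. Let $\sigma_j=2^j$ and $M_j=\alpha\sigma_j$. Block $G_j$ has one object $(p,b)$ for each \emph{position} $1\le p\le M_j$ and each $0\le b\le\alpha$. For $j\ge1$, the objects with $b=0$ are \emph{hubs} and the others are \emph{outliers}. The positions of such a block are cut into $\alpha$ \emph{segments} of $\sigma_j$ consecutive positions. The $\sigma_j$ outliers with a given segment and a given $b$ form a \emph{cluster}.

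We define $d$, and an auxiliary function $\lambda\le d$, on distinct objects as follows. Here $e$ is the absolute difference of their positions.
\begin{center}
\begin{tabular}{lll}
\hline
Pair & $d$ & $\lambda$\\
\hline
both in $G_0$ & $1+e$ & $1+e$\\
two hubs of $G_j$, or two objects of one cluster & $e$ & $e$\\
a hub and an outlier of $G_j$ & $\sigma_j+e$ & $\sigma_j+e$\\
outliers in different clusters of $G_j$ & $2M_j+e$ & $\sigma_j+e$\\
one in $G_i$ and one in $G_j$, $i<j$ & $3M_j$ & $3M_j$\\
\hline
\end{tabular}
\end{center}

Let $g(u)=p+1$ for $u\in G_0$ at position $p$. Let $g(u)=2\sigma_j$ for a hub of $G_j$, and $g(u)=3M_j$ for an outlier of $G_j$. The \emph{base query} $q_0$ has $d(q_0,u)=g(u)$.

Each other query promotes some outliers. Choose a block $G_j$ with $j\ge1$, one of its segments, and $\alpha/2$ of the $\alpha$ clusters of that segment. Let $P$ be the union of these clusters. The query $q_P$ has distances $1,\dots,\sigma_j$, in order of position, to the objects of the first cluster of $P$. It has distance $\sigma_j+1$ to the rest of $P$, and distance $\sigma_j+g(u)$ to each $u\notin P$.

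\begin{lemma}\label{lem:blocks}
The pairs $(\T,q_0)$ and $(\T,q_P)$ have disorder $O(\alpha)$.
\end{lemma}

The proof is in Appendix~\ref{apx:blocks}. The queries $q_0$ and $q_P$ order the objects outside $P$ identically, so an algorithm must touch $P$ to tell them apart. Appendix~\ref{apx:lower} deduces Theorem~\ref{thm:lower} from this.

\section{Searching with Limited Memory or Learning}\label{sec:lim}

\subsection{Compact Data Structure}\label{sec:compact}
Almost all of the memory in Theorem~\ref{thm:main} is spent on the densest levels, so we discard their lists. Let $y^*$ be the nearest neighbor of $q$. On those levels, we follow the samples closest to $y^*$ rather than those closest to $q$.

Let $\ell=\min\{L,\lceil\log(\Delta^2a)\rceil\}$ and $W=2\Delta^2a\,2^{\lceil\ell/t\rceil}$. Choose at most $t+1$ \emph{retained} levels, running from $\ell$ down to $0$ with gaps of at most $\lceil\ell/t\rceil$. Store $\phi_i(y)$ for every $y\in\T$ and every retained level $i$. Also store $S_L$ and, if $\ell<L$, levels $\ell,\dots,L$ of the structure of Section~\ref{sec:fast}.

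\begin{algo}[Compact search]\label{alg:compact}\mbox{}
\begin{enumerate}
\item If $\ell=L$, let $C=S_L$. Otherwise, let $C=A_\ell^+(\textsc{Locate}(q,\ell))$.
\item Go through the pairs $i>i'$ of consecutive retained levels, from the top down. For $Z\subseteq S_i$, write $\mathrm{ch}(Z)=\{\phi_{i'}(y):y\in\T,\ \phi_i(y)\in Z\}$. Find the longest prefix $Z$ of $C$, in the order of $q$, with $|\mathrm{ch}(Z)|\le W$. Replace $C$ by $\mathrm{ch}(Z)$.
\item Return the object of $C$ closest to $q$.
\end{enumerate}
\end{algo}

This is the scheme of Theorem~\ref{thm:compact}. It is analyzed in Appendix~\ref{apx:compact}.

\subsection{Lower Bound}\label{sec:cells}
Both parts of Theorem~\ref{thm:trade} use one family of instances. Write $\|\cdot\|$ for cyclic distance on $\mathbb{Z}_\alpha=\{0,\dots,\alpha-1\}$. The database consists of \emph{cells} numbered $1,\dots,\beta$. Objects in distinct cells $b,b'$ are at distance $3\alpha|b-b'|$. A cell has one \emph{hub} and $\alpha$ \emph{targets} at each position $p\in\mathbb{Z}_\alpha$. It also has $\alpha$ \emph{primary} and $\alpha$ \emph{secondary} rows, each kind numbered by $\mathbb{Z}_\alpha$. Each row consists of $\alpha$ \emph{guides}, indexed by $t\in\mathbb{Z}_\alpha$. Distances within a cell are as follows.
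\begin{itemize}
\item Two guides of one row are at distance $\|t-t'\|/\alpha$.
\item A hub is at distance $1+\|p-p'\|$ from another hub or from a target.
\item Every other pair is called \emph{far}, and is at distance $\alpha+\omega(u,v)$, where $\omega(u,v)\in\{1,\dots,\alpha\}$.
\end{itemize}
We always take $\omega=1+\|p-p'\|$ for two targets, and $\omega=\alpha$ for a hub and a guide. The remaining weights will carry hidden information. We call $\omega$ \emph{sparse} if, for every $j\ge1$, each object is in at most $8\alpha j$ far pairs of weight at most $j$.

A \emph{route} to a target $y$ is an ordering $z_1,z_2,\dots$ of all the guides in one or two rows of its cell, subject to two conditions. First, $\omega(y,z_j)\le j$ for all $j$. Second, $\omega(z_i,z_j)\le j$ for all far pairs with $i<j$.

A target $y$ and a route to it define a query $q$, which we regard as a member of the cell of $y$. Set $d(q,y)=1/(2\alpha)$ and $d(q,z_j)=j/\alpha$. The hubs of that cell are at distance $3$ from $q$, and its other objects are at distance $2\alpha+1$. The nearest neighbor of $q$ is $y$.

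\begin{lemma}\label{lem:cells}
If $\omega$ is sparse, every such pair $(\T,q)$ has disorder $O(\alpha)$.
\end{lemma}

The proof is in Appendix~\ref{apx:cells}. Until a search touches $y$, the query reveals only the route. To find $y$ quickly, a scheme must therefore have learned and stored which targets go with that route. Appendix~\ref{apx:trade} turns this into a proof of Theorem~\ref{thm:trade}.

\section{Conclusions}
With disorder $D$, nearest neighbors can be found in $\tilde O(D)$ questions, using $\tilde O(nD^2)$ learning questions and $\tilde O(nD)$ bits. The first exponent is optimal, and the other two are optimal given the first. Some gaps remain. For $D<\log n$, our search bounds differ by a factor $O(\log2D)$. The bounds on learning and memory match only up to powers of $\log n$. We also do not know whether the trade-offs of Theorem~\ref{thm:trade} can be attained for search costs strictly between $D$ and $D^2$.

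\begin{thebibliography}{9}
\bibitem{TD} D.~Tschopp and S.~Diggavi, ``Approximate nearest neighbor search through comparisons,'' arXiv:0909.2194, 2009.
\bibitem{TDDM} D.~Tschopp, S.~Diggavi, P.~Delgosha and S.~Mohajer, ``Randomized algorithms for comparison-based search,'' in \emph{NIPS}, 2011.
\bibitem{GLS} N.~Goyal, Y.~Lifshits and H.~Sch\"utze, ``Disorder inequality: a combinatorial approach to nearest neighbor search,'' in \emph{WSDM}, 2008.
\bibitem{LZ} Y.~Lifshits and S.~Zhang, ``Combinatorial algorithms for nearest neighbors, near-duplicates and small-world design,'' in \emph{SODA}, 2009.
\bibitem{KR} D.~Karger and M.~Ruhl, ``Finding nearest neighbors in growth-restricted metrics,'' in \emph{STOC}, 2002.
\bibitem{HN} M.~Houle and M.~Nett, ``Rank-based similarity search: reducing the dimensional dependence,'' Technical Report NII-2012-004E, 2012.
\bibitem{HGL} S.~Haghiri, D.~Ghoshdastidar and U.~von Luxburg, ``Comparison based nearest neighbor search,'' arXiv:1704.01460, 2017.
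\bibitem{BFPRT} M.~Blum, R.~Floyd, V.~Pratt, R.~Rivest and R.~Tarjan, ``Time bounds for selection,'' \emph{J. Comput. Syst. Sci.}, vol.~7, 1973.
\bibitem{CGLQ} K.-M.~Chung, S.~Guo, Q.~Liu and L.~Qian, ``Tight quantum time-space tradeoffs for function inversion,'' in \emph{FOCS}, 2020.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:sample}}\label{apx:sample}
\begin{proof}
For $k_i\le k\le n$, the variable $|S_i\cap\B_o(k)|$ is binomial with mean $k/2^i\ge a$. Each of the inequalities in (a) and (b) therefore fails with probability at most $e^{-a/8}\le n^{-6}$. The case $k>n$ of (b) follows from the case $k=n$. There are at most $(n+1)^2(L+1)\le4n^3$ inequalities, so a union bound completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:locate}}\label{apx:locate}
\begin{proof}
\emph{Short lists.} Suppose that $x=\phi_{i+1}(o)$. Both $x$ and $\phi_i(o)$ lie in $\B_o(k_{i+1})$. By Lemma~\ref{lem:two}, $\phi_i(o)\in S_i\cap\B_x(\Delta k_{i+1})\subseteq A_i(x)$. Scanning $A_i(x)$ therefore gives $\phi_i(o)$.

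\emph{Hitting sets.} We claim that in step 2, just before the scan at level $i$, we have $x\in S_{i+1}\cap\B_o(\Delta k_{i+1})$. This is true for $i=L-1$. If it is true for $i$, then Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:contain}
S_i\cap\B_o(\Delta k_i)\subseteq S_i\cap\B_x(\Delta^2k_{i+1})\subseteq A_i^+(x).
\end{equation}
Consider any $y\in S_i\cap\B_o(k_i)$. By Lemma~\ref{lem:sample}(a), $N_i(y)\subseteq\B_y(k_i)$, and so $N_i(y)\subseteq\B_o(\Delta k_i)$ by Lemma~\ref{lem:two}. By \eqref{eq:contain}, both $y$ and $N_i(y)$ lie in $A_i^+(x)$. There are at least $a/2$ such $y$, while fewer than $a/2$ objects were left open. Hence $H_i(x)$ meets $N_i(y)$ for one of them. The scan of $H_i(x)$ thus ends in $S_i\cap\B_o(\Delta k_i)$, which proves the claim.

At level $m$, \eqref{eq:contain} shows that the scan of the long list gives $\phi_m(o)$. In both branches of step 2, then, step 3 starts from $\phi_m(o)$ and ends at $\phi_j(o)$.

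\emph{Cost.} For each open $y$, the set $N_i(y)$ consists of $a/2$ of the at most $4\Delta^2a$ objects of $A_i^+(x)$. Each greedy choice therefore closes at least a $1/(8\Delta^2)$ fraction of the open objects. After more than $8\Delta^2\ln(8\Delta^2)$ choices, fewer than $a/2$ remain open. So $|H_i(x)|=O(\Delta^2\log\Delta)$.

If $D\log2D\ge\log n$, we scan $S_L$ and at most $L$ short lists, at cost $O(D\log^2n)$. Otherwise we scan $S_L$, at most $L$ hitting sets, at most one long list, and at most $h$ short lists. This costs $O(L\Delta^2\log\Delta+\Delta^2a+h\Delta a)=O(D^2\log(2D)\log n)$. In both cases the cost is $O(Q^*)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{apx:main}
\begin{proof}
We show by downward induction on $i$ that level $i$ is built correctly. Since $k_{i+h+1}=\Delta k_{i+1}$ and $k_{i+2h+1}=\Delta^2k_{i+1}$, it suffices to check the two calls to $\textsc{Covers}(i,j)$. If $j>L$, then $k_j>n$ and $S_i$ is a $k_j$-cover. So let $j\le L$. As $j>i$ and $j>h$, level $j$ is finished and has long lists.

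Step (i) is correct by Lemma~\ref{lem:locate}, and costs $O(|S_i|Q^*)$ questions.

For step (ii), let $z\in S_j$ and $y\in S_i\cap\B_z(\Delta k_j)$. Then $\phi_j(y)\sim_{k_j}y$ and $y\sim_{\Delta k_j}z$. By Lemma~\ref{lem:two},
\[
z\in S_j\cap\B_{\phi_j(y)}(\Delta^2k_j)\subseteq A_j^+(\phi_j(y)).
\]
Hence $y\in Y(z)$, and the trimming is valid. A single $Y(z)$ may be large, but each $y$ belongs to at most $4\Delta^2a$ of these sets. The step therefore costs $O(\sum_z|Y(z)|)=O(|S_i|\Delta^2a)$ questions.

For step (iii), let $z=\phi_j(x)\in\B_x(k_j)$. Lemma~\ref{lem:two} gives $\B_x(k_j)\subseteq\B_z(\Delta k_j)$, so this trimming is valid too. It costs $O(|X(z)|)=O(\Delta a2^{j-i})$ questions. This is $O(\Delta^2a)$ for a short list and $O(\Delta^3a)$ for a long list.

Each $N_i(y)$ costs $O(\Delta a)$ questions, and the greedy construction asks none. We have $\sum_i|S_i|\le4n$ and $\sum_{i\ge h}|S_i|\le4n/\Delta$. The learning cost is therefore
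\[
O\Bigl(n(Q^*+\Delta^2a)+\frac n\Delta\,\Delta^3a\Bigr)=O\bigl(n(Q^*+D^2\log n)\bigr).
\]
The structure holds $O(n\Delta a+(n/\Delta)\Delta^2a)=O(nD\log n)$ names of $O(\log n)$ bits each. Lemma~\ref{lem:locate} with $o=q$ and $j=0$ gives the search bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:blocks}}\label{apx:blocks}
\begin{proof}
\emph{The database.} Within $G_j$, the function $\lambda$ is the sum of $e$ and a discrete pseudometric, and it is at most $2M_j$. It follows that $\lambda$ is a metric on $\T$.

For $r\ge1$, only $O(\alpha r)$ objects lie within distance $r$ of a given $u\in\T$. Indeed, $d\ge e$ within the block of $u$, and any other block $G_i$ in range has $3M_i\le r$. We claim that
\begin{equation}\label{eq:db}
d(u,v)/3\le r_u(v)=O(\alpha\lambda(u,v))\qquad\text{for distinct }u,v\in\T .
\end{equation}
The upper bound follows from the preceding count whenever $d=\lambda$. Otherwise $u$ and $v$ are outliers in different clusters of some $G_j$. An object at least as close to $u$ as $v$ is then a hub of $G_j$, a member of the cluster of $u$, or an outlier of $G_j$ within $e$ positions of $u$. There are $O(\alpha(\sigma_j+e))$ of these.

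For the lower bound, we go through the rows of the table and count objects strictly closer to $u$ than $v$ is. In the first three rows, intermediate positions supply $e$ such objects. In the third row, the segment of $u$ also supplies $\sigma_j$ of them. In the fourth row, all $M_j$ hubs are closer, and $d<3M_j$. In the last row, all of $G_j$ is closer if $u\in G_j$, and all of $G_{j-1}$ is closer otherwise. Each of these blocks has at least $M_j$ objects. This proves \eqref{eq:db}.

\emph{The query.} For $q=q_P$, let $\sigma$ and $M=\alpha\sigma$ be the parameters of the block containing $P$. For $q=q_0$, put $P=\emptyset$ and $\sigma=M=0$. Let $\mu(u)$ be the position of $u$ if $u\in G_0$, and let $\mu(u)=M_j$ if $u\in G_j$ with $j\ge1$. The definitions give
\begin{equation}\label{eq:mu}
d(q,u)\le\sigma+3\mu(u),\qquad\mu(u)\le\mu(v)+d(u,v),\qquad\lambda(u,v)\le3(\mu(u)+\mu(v)).
\end{equation}
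Put $w(u)=d(q,u)$ for $u\in P$, and $w(u)=M+\mu(u)$ for $u\notin P$. We prove four estimates for all $u,v\in\T$.

\emph{(A) Both $r_u(q)$ and $r_q(u)$ are $O(\alpha\,d(q,u))$.} The first bound follows from the count above. For the second, summing geometric series shows that $O(\alpha r)$ objects have $g\le r$. Also, $P$ has at most $r$ objects within distance $r$ of $q$ if $r\le\sigma$, and $|P|=M/2\le\alpha r$ if $r>\sigma$.

\emph{(B) $\rho(q,u)=\Omega(w(u))$.} Let $u\in P$. Then $r_q(u)\ge d(q,u)$, and the cluster of $u$ shows that $r_u(q)\ge\min\{d(q,u),\sigma\}\ge d(q,u)/2$.

Now let $u\in G_j\setminus P$. All $M/2$ objects of $P$ precede $u$ in the order of $q$. Moreover, $r_q(u)\ge\mu(u)/2$. To see this, count the lower positions of $G_0$ if $j=0$, the first two positions of $G_0$ if $j=1$, and the hubs of $G_{j-1}$ if $j\ge2$. So $r_q(u)\ge w(u)/4$.

It remains to bound $r_u(q)$, where $d(u,q)=\sigma+g(u)$. The following objects of $G_j$ are strictly closer to $u$ than $q$ is:
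\begin{itemize}
\item those with $e<\sigma+\mu(u)$, if $j=0$;
\item those with $e<\sigma+\sigma_j$, if $u$ is a hub;
\item all of them, if $u$ is an outlier.
\end{itemize}
In each case, $r_u(q)\ge\min\{w(u),\alpha M_j\}$. If $\sigma\le4M_j$, this is at least $w(u)/5$. If $\sigma>4M_j$, some block $G_i$ with $i>j$ has $M_i=\sigma/4$. It lies at distance $3\sigma/4$ from $u$, and it has at least $M/4\ge w(u)/8$ objects.

\emph{(C) $\lambda(u,v)\le3(w(u)+w(v))$.} If $u$ or $v$ is outside $P$, then $w(u)+w(v)\ge\mu(u)+\mu(v)$, because $\mu=M$ on $P$. So \eqref{eq:mu} applies. If both are in the first cluster of $P$, then $\lambda(u,v)=|w(u)-w(v)|$. For any other pair in $P$, we have $\lambda(u,v)\le2\sigma$, and one of the two values of $w$ is $\sigma+1$.

\emph{(D) $d(q,u)\le5(w(v)+d(u,v))$.} If $v\notin P$, this follows from \eqref{eq:mu}. Let $v\in P$. If $u$ is in the cluster of $v$, then $d(q,u)\le w(v)+d(u,v)$. If $u$ is a hub of the block of $v$, then $d(q,u)=3\sigma\le3d(u,v)$. In all other cases $d(u,v)\ge2M$, and \eqref{eq:mu} gives $d(q,u)\le4M+3d(u,v)\le5d(u,v)$.

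\emph{The inequality.} We now check \eqref{eq:dis} for $x\ne y$. If $x,y,z\in\T$, use \eqref{eq:db}, the triangle inequality for $\lambda$, and $\lambda\le d$. If $x,y\in\T$ and $z=q$, use \eqref{eq:db}, (C) and (B). If $\{x,y\}=\{q,u\}$ and $z=v\in\T$, use (A), (D), (B) and \eqref{eq:db}. The remaining case, $\{x,y\}=\{q,u\}$ and $z=q$, is the same inequality as for $z=u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{apx:lower}
\begin{proof}
Choose a power of two $\alpha=\Theta(D)$, with $8\le\alpha\le D/4$, for which Lemma~\ref{lem:blocks} gives disorder at most $D$. Choose the largest $J$ with $|\T|=\alpha(\alpha+1)(2^{J+1}-1)\le n$. Then $|\T|\ge n/3$, $J\ge1$ and $J=\Theta(\log(2n/D^2))$.

Run the algorithm on $q_0$. Let $F$ be the random set of objects that it mentions in a question or returns. If $F\cap P=\emptyset$, the run on $q_P$ with the same coins gets the same answers and returns an object outside $P$. This is an error.

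Fix a segment, and let $f$ be the number of its clusters that meet $F$. Let $P$ be the union of a uniformly random half of its clusters. Given $F$ with $f\le\alpha/4$,
\[
\Pr[P\cap F=\emptyset]=\prod_{i=0}^{f-1}\frac{\alpha/2-i}{\alpha-i}\ge4^{-f}.
\]
Put $s=\min\{\alpha/4,\lfloor\log_4(1/(2\delta))\rfloor\}$, with $s=\alpha/4$ if $\delta=0$. Averaging the error probability over $P$ gives $\delta\ge4^{-s}\Pr[f\le s]$. Hence $\Pr[f\le s]\le1/2$, and $\mathbb{E}f\ge(s+1)/2$.

There are $\alpha J$ segments, so $\mathbb{E}|F|\ge\alpha J(s+1)/2\ge4$. The number of questions is at least $(|F|-1)/3$. Since $s+1=\Omega(\min\{D,\log(1/\delta)\})$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:compact}}\label{apx:compact}
\begin{proof}
\emph{Correctness.} Since $q\sim_1y^*$ and $y^*\sim_{k_i}\phi_i(y^*)$, Lemma~\ref{lem:two} gives $\phi_i(y^*)\in\B_q(\Delta k_i)$ for every $i$. We show that $C$ contains $\phi_i(y^*)$ at each retained level $i$. At level $\ell$, this is clear if $\ell=L$. Otherwise Lemma~\ref{lem:two} puts $\phi_\ell(y^*)$ in $\B_{\phi_\ell(q)}(\Delta^2k_\ell)$, and hence in $A_\ell^+(\phi_\ell(q))$.

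Suppose that the claim holds at level $i$, and let $Z^*$ be the prefix of $C$ that ends at $\phi_i(y^*)$. Then $Z^*\subseteq\B_q(\Delta k_i)$. Take any $y$ with $z=\phi_i(y)\in Z^*$. Both $z$ and $\phi_{i'}(y)$ lie in $\B_y(k_i)$, so $\phi_{i'}(y)\in\B_z(\Delta k_i)$. A second use of Lemma~\ref{lem:two} gives $\phi_{i'}(y)\in\B_q(\Delta^2k_i)$. By Lemma~\ref{lem:sample}(b),
\[
|\mathrm{ch}(Z^*)|\le|S_{i'}\cap\B_q(\Delta^2k_i)|\le2\Delta^2a\,2^{i-i'}\le W .
\]
The chosen prefix $Z$ thus contains $Z^*$, and so $\phi_{i'}(y^*)\in\mathrm{ch}(Z)$. At level $0$ we obtain $y^*=\phi_0(y^*)\in C$.

\emph{Search.} Computing $\mathrm{ch}(Z)$ needs no questions, and its size is monotone in $Z$. We can therefore find the longest prefix by binary search, splitting the undecided part of $C$ at its median in each round. This takes $O(|C|+|C|/2+\cdots)=O(|C|)$ questions. Always $|C|=O(W)$, and $W=O((\Delta^2a)^{1+1/t})$. The total is $O(Q^*+tW)$, as claimed.

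\emph{Memory.} If $\ell<L$, then $2^\ell\ge\Delta^2a$, and the stored lists hold $O(\sum_{i\ge\ell}|S_i|\Delta^2a)=O(n)$ names. The values $\phi_i(y)$ add $O(tn)$ names.

\emph{Learning.} Run Algorithm~\ref{alg:learn}. For each $y\in\T$, call $\textsc{Locate}(y,\ell)$ and continue down the short lists, which gives $\phi_i(y)$ for all $i\le\ell$. This adds $O(n(Q^*+\ell\Delta a))$ questions, where $\ell=O(\log2D+\log\log n)$. Then discard the lists that are not needed.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cells}}\label{apx:cells}
\begin{proof}
Ranks within a cell are $O(\alpha^2)$, and ranks between cells $b\ne b'$ are $\Theta(\alpha^2|b-b'|)$. So \eqref{eq:dis} holds with a constant factor unless $x,y,z$ all lie in one cell. Within a cell, it holds with a factor $O(\alpha)$ if either term on its right side is at least $\alpha$. We may thus assume that both terms are less than $\alpha$.

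Far pairs have $\rho\ge\alpha$. Indeed, a guide ranks its own row before any far partner, and a hub or target ranks all hubs before any far partner. Likewise $\rho(q,u)\ge\alpha$ unless $u$ is the nearest neighbor of $q$ or lies on the route. To see this, note that the whole route precedes $u$ in the order of $q$. In the other direction, $q$ is preceded by $\alpha$ targets if $u$ is a hub, by all hubs if $u$ is a target, and by the row of $u$ if $u$ is a guide.

The following estimates come directly from the distances and from sparsity. Each upper bound holds for the ranks in both directions.
\begin{enumerate}
\item A far pair has ranks $O(\alpha\,\omega(u,v))$.
\item Two guides of one row have ranks $O(\alpha)$.
\item Two distinct objects among the hubs and targets, at positions $p,p'$, have ranks $O(\alpha(1+\|p-p'\|))$. Counting hubs shows that they have $\rho\ge\max\{1,\|p-p'\|\}$.
\item The query has ranks $O(\alpha)$ with its nearest neighbor, with each hub, and with each $z_j$. Counting the row of $z_j$ shows that $\rho(q,z_j)\ge j/2$.
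\end{enumerate}
If $z\in\{x,y\}$, estimates 2--4 give \eqref{eq:dis}. Otherwise, we consider the type of the middle object $z$.
\begin{itemize}
\item If $z$ is a guide, each of $x,y$ is in its row or is $q$. If one is $q$, that row is on the route. Use estimate 2 or 4.
\item If $z$ is a hub, then $x$ and $y$ are hubs or targets. Use estimate 3 and the triangle inequality for $\|\cdot\|$.
\item If $z$ is a target, each of $x,y$ is a hub or is $q$. Use estimate 3 in the same way, or estimate 4.
\item If $z=q$, each of $x,y$ is on the route or is the nearest neighbor of $q$. Let $z_j$ be the later of the two in the order of $q$. The pair lies in one row or has $\omega\le j$. Its ranks are therefore $O(\alpha j)$, while $\rho(q,z_j)\ge j/2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem \ref{thm:trade}}\label{apx:trade}
\begin{proof}
Choose a power of two $\alpha=\Theta(D)$, with $\alpha\le D/2$, for which Lemma~\ref{lem:cells} gives disorder at most $D$. Let $\beta=\lfloor n/(3\alpha^2+\alpha)\rfloor$, so that $\beta\alpha^2=\Theta(n)$. Put $R=Q+\alpha$. Taking $c$ small and $D_0$ large ensures that $R\le\alpha^2/500$. Any weight not specified below or in Section~\ref{sec:cells} equals $\alpha$.

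Given a query with target $y$, form its \emph{shadow} by resetting $d(q,y)$ to $2\alpha+1$. The shadow depends only on the route. We run the search on shadows, stopping it after $Q$ questions. With the same coins and stored bits, the runs on a query and on its shadow agree until $y$ is mentioned. Hence:
\begin{quote}
$(\ast)$ If the search succeeds on a query, then the run on its shadow mentions or returns $y$.
\end{quote}
A run mentions or returns at most $3Q+1$ objects. We will also use the fact that a random variable in $[0,1]$ with mean at least $2/3$ is at least $1/3$ with probability at least $1/2$.

\medskip\emph{Memory.} For each cell, each primary row $i$ and each position $p$, choose an independent uniform bijection from the targets at position $p$ to $\mathbb{Z}_\alpha$. Write $f_i(y)$ for the image of $y$, and call these $m=\beta\alpha^3$ values \emph{entries}. Give the target $y$ and guide $t$ of primary row $i$ the weight $1+\|t-f_i(y)\|$.

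For $j<\alpha$, each object is in at most $2\alpha(2j-1)$ far pairs of weight at most $j$. A whole cell has at most $4\alpha^2$ objects, so $\omega$ is sparse. Row $i$, listed by increasing cyclic distance from $t$, is a route to every $y$ with $f_i(y)=t$.

Let $K=\lfloor\alpha^2/(160R)\rfloor$, so that $1\le K\le\alpha/160$. Call an entry \emph{marked} if its value is less than $K$. Exactly $\nu=mK/\alpha$ entries are marked. Given coins and a memory string, consider the following procedure. For each cell, each primary row $i$ and each $t<K$, run the search on the shadow of the route just described. Then read $f_i(y)$ for every target $y$ of that cell which the run mentions or returns. A question can be answered by reading at most two entries. In all, the procedure reads at most $\beta\alpha K(5Q+1)\le m/32$ entries.

With the memory string produced by the learning phase, $(\ast)$ shows that the procedure reads at least $2\nu/3$ marked entries in expectation. It therefore reads at least $\nu/3$ of them with probability at least $1/2$.

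Now fix the coins and the memory string in advance, and ignore repeated reads. Call a read \emph{early} if fewer than $\alpha/2$ entries of the same bijection were read before it. At most $m/(16\alpha)$ bijections receive a read that is not early, and together they contain at most $\nu/16$ marked entries. Given the past, an early read is marked with probability at most $2K/\alpha$. The number of marked early reads is thus dominated by a binomial variable with mean $\nu/16$. It reaches $\nu/8$ with probability at most $e^{-\nu/48}$. Outside this event, fewer than $\nu/3$ marked entries are read.

A union bound over memory strings gives $2^{\Gamma+1}e^{-\nu/48}\ge1/2$. As $\nu\ge\alpha^2$ is large, we conclude that $\Gamma=\Omega(\nu)=\Omega(n\alpha^2/R)$.

\medskip\emph{Learning.} Let $k$ be the least power of two that is at least $500R/\alpha$. Then $k\le\alpha$. Cut the primary rows of each cell into $N=\alpha^2/k$ \emph{pieces} of $k$ consecutive guides. Split the targets of each cell into $k$ fixed groups of size $N$. Match each group to the pieces of its cell by an independent uniform bijection, and let $X(y)$ be the piece matched to $y$. We use the following weights.
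\begin{itemize}
\item A target $y$ has weight $1$ with each guide of $X(y)$.
\item Guide $t$ of secondary row $\theta$ has weight $1+\|t-p\|$ with each target at position $p$.
\item Guide $t$ of secondary row $\theta$ has weight $1+\|t+\theta-i\|$ with each guide of primary row $i$.
\end{itemize}
For $j<\alpha$, each object is in at most $k+2\alpha(2j-1)$ far pairs of weight at most $j$. So $\omega$ is sparse.

Let $y$ be at position $p$, and let $X(y)$ lie in primary row $i$. Put $t_0=k\lfloor p/k\rfloor$ and $\theta=i-t_0$. List first $X(y)$, then secondary row $\theta$ by increasing $\|t-t_0\|$, and then the rest of row $i$. We check that this is a route to $y$. The first $k$ guides lie in one row and have weight $1$ with $y$. The secondary guide in place $j$ has $\|t-t_0\|\le j-k-1$, so its weights with $y$ and with $X(y)$ are at most $j$. In the last part, $j>\alpha\ge\omega$. The route depends only on $X(y)$ and $t_0$, so there are $\beta N\alpha/k$ possible shadows.

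Now let $m=\beta\alpha^2$ be the number of targets, and suppose that $\Lambda\le Nm/200$. A \emph{probe} asks whether $X(y)=X$, for a given target $y$ and piece $X$. Two probes suffice to answer any question. Consider the procedure that simulates the learning phase and then runs the search on every possible shadow. After each run, it probes the piece of that shadow against every target mentioned or returned. The total number of probes is at most
\[
2\Lambda+\frac{\beta N\alpha}{k}\cdot5R\le\frac{Nm}{50}.
\]
By $(\ast)$, with probability at least $1/2$ it gets a positive answer for at least $f=\lceil m/3\rceil$ distinct targets.

We show that this is impossible. Fix the coins and omit repeated probes. The times of the first $f$ positive answers determine all probes up to the last of them. They therefore determine $f$ distinct equalities $X(y)=X$ that must hold. Any $s$ distinct equalities for one bijection hold with probability at most $(N-s)!/N!\le(N!)^{-s/N}\le(e/N)^s$. By independence of the bijections, the probability of $f$ positive answers is at most
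\[
\binom{\lfloor Nm/50\rfloor}{f}\Bigl(\frac eN\Bigr)^f\le\Bigl(\frac{3e^2}{50}\Bigr)^f<\frac12 .
\]
This contradiction gives $\Lambda>Nm/200=\Omega(n\alpha^2/k)=\Omega(n\alpha^3/R)$.
\end{proof}

\end{document}
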